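\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}

\title{LPs of Horizon-Independent Size for Two-Player Zero-Sum\\ Stochastic Bayesian Games with Finite Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-player zero-sum stochastic Bayesian game, each player privately observes its own state, and both states are driven by the public actions. The window-by-window strategies of Orpa and Li are computed from $n$-stage linear programs (LPs). Their loss is bounded by the whole payoff available after stage $n$, which says little when the players are patient. This paper compresses the long game into one reweighted $n$-stage LP and stretches its solution over the horizon. Suppose that, under all actions, the states enter classes of period $d$, and forget their starting point within a class, in expected time at most $\kappa$. A finite $\kappa$ exists, for example, whenever the supports of the transition matrices do not depend on the actions. Then the normalized loss and the error in the value are $O((\kappa H/n)^{1/3}+(dH/n)^{1/2}+\kappa/n)$ for $n\ge 3d$, for every horizon and every discount factor. Here $H$ is logarithmic in the number of classes. In particular, such games have a limit value. The cube-root term is optimal as a worst-case bound on the value error of reweighted $n$-stage games.
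\end{abstract}

\section{Introduction}
In security, communication and trading problems, opponents often interact for a long time while hiding their own circumstances. Games with incomplete information model this situation. This paper considers two-player zero-sum stochastic Bayesian games. Each player has a private state, the states move according to both players' actions, and only the actions are public.

The long-run theory is well developed when the actions do not affect the states. For fixed states, Aumann and Maschler \cite{AM} and Mertens and Zamir \cite{MZ} proved that the normalized $n$-stage values converge at rate $n^{-1/2}$. Heuer \cite{Heuer} built asymptotically optimal strategies, and Neyman \cite{Ney13} bounded the one-sided error by the entropy of the prior. Renault \cite{Ren} and Neyman \cite{Ney08} treated one uncontrolled Markov chain. Closest to our setting, Gensbittel and Renault \cite{GR} proved that the limit value exists when each player observes an uncontrolled chain. Their theorem gives no rate. When the actions affect the states, the limit value may fail to exist \cite{Zil}. For symmetric information, it has recently been shown to exist and to be approximable under a Doeblin condition \cite{CLSZ}.

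On the computational side, the sequence form \cite{vS} gives exact LPs whose size is exponential in the horizon \cite{LS,LLS,OL}. Heuristic search methods \cite{HB,DBDS} also rely on discounting or on a short horizon. To play an $N$-stage game with discount factor $\lambda$ and payoffs in $[0,\bar G]$, Orpa and Li \cite{OL} solve $n$-stage LPs window by window. They prove that each player loses at most
\begin{equation}\label{old}
\lambda^n\frac{1-\lambda^{N-n}}{1-\lambda}\,\bar G .
\end{equation}
This is small only if the window covers most of the effective horizon, so the LPs remain exponential in that horizon.

This paper gives a different way to use an $n$-stage LP. For any $0\le n_0\le n$, Theorem~\ref{main} replaces \eqref{old} by
\[
\varepsilon_{n-n_0}\cdot\lambda^{n_0}\frac{1-\lambda^{N-n_0}}{1-\lambda}\,\bar G ,
\]
where $\varepsilon_\nu\le1$ depends on neither $N$ nor $\lambda$. The choice $n_0=n$ recovers \eqref{old}. If the game has a finite \emph{settling time} (Definition~\ref{cells}), then $\varepsilon_\nu=O(\nu^{-1/3})$. The choice $n_0=0$ then gives any prescribed normalized loss with an LP whose size is independent of $N$ and $\lambda$.

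The settling time is finite for all repeated Bayesian games, all uncontrolled chains, and all controlled chains with positive transition probabilities. When it is infinite, we obtain nothing beyond \eqref{old}. When it is finite, we also extend the existence theorem of \cite{GR} to controlled chains, with a rate. Finally, we show that the exponent $1/3$ is optimal in the worst case for approximating the value by reweighted short games.

The construction uses three earlier ideas. The separation of long-term from short-term information comes from \cite{Ren,GR}. Playing on a simulated state that mostly agrees with the true one is in the spirit of \cite{Ney08}. Coupling two interactive processes through the running minimum of their likelihood ratio is due to Maurer and Pietrzak \cite{MP}. We combine these with a secret sampling of windows, which turns any opponent in the long game into an opponent in the short one.

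Section~\ref{model} describes the game, and Section~\ref{prelim} collects preliminary results. Section~\ref{problem} states the problem and shows that the window-by-window method does not solve it. Section~\ref{strategy} gives the LP and the algorithm, and Section~\ref{perf} analyzes their performance. Section~\ref{case} proves the lower bound with a trading game.

\section{Game model}\label{model}
We use the model of \cite{OL}. A game is specified by the following data, which both players know.
\begin{itemize}
\item Finite state sets $\cK,\cL$ and finite action sets $\cA,\cB$ of players 1 and 2.
\item Distributions $p,q$ of the independent initial states $k_1,l_1$.
\item Transition matrices $P_{a,b}$ on $\cK$ and $Q_{a,b}$ on $\cL$, for each action pair $(a,b)$.
\item Payoffs $G_{k,l}(a,b)\in[0,\bar G]$, paid by player 2 to player 1.
\end{itemize}
At stage $t$, player 1 sees $k_t$ and player 2 sees $l_t$. They choose $a_t$ and $b_t$ simultaneously, and both actions are announced. The next states are drawn independently from $P_{a_t,b_t}(k_t,\cdot)$ and $Q_{a_t,b_t}(l_t,\cdot)$. Payoffs are not observed during play. Strategies $\sigma,\tau$ may use private randomization, and by Kuhn's theorem they are equivalent to behavior strategies. The total payoff is
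\[
\gamma_{N,\lambda}(\sigma,\tau)=\E\sum_{t=1}^N\lambda^{t-1}G_{k_t,l_t}(a_t,b_t),
\]
where $\lambda\in(0,1]$, and $N=\infty$ is allowed if $\lambda<1$. The game has a value $v_{N,\lambda}$. The worst-case performances are $J^\sigma=\inf_\tau\gamma_{N,\lambda}(\sigma,\tau)$ and $J^\tau=\sup_\sigma\gamma_{N,\lambda}(\sigma,\tau)$, so $J^\sigma\le v_{N,\lambda}\le J^\tau$. The weight remaining after stage $t$ is
\[
\Lambda_t=\sum_{u=t+1}^N\lambda^{u-1}.
\]
Thus \eqref{old} equals $\Lambda_n\bar G$.

\section{Preliminary results}\label{prelim}
The lemmas in this section use standard arguments. Their proofs are in the Appendix.

\subsection{Weighted games and their LPs}
For $\theta\in[0,\infty)^n$, let $\Gamma_\theta$ be the $n$-stage game with payoff $\E\sum_t\theta_tG_{k_t,l_t}(a_t,b_t)$, and let $v_\theta$ be its value. Let $h$ denote a list of action pairs, $|h|$ its length, and $hab$ its extension by $(a,b)$. Past private states can be summed out of the sequence form, as in \cite{LS} and \cite[Proposition 5.10]{GR}.

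\begin{lemma}\label{lp}
The value $v_\theta$ is the optimum of the LP
\begin{align}
\max_{R\ge0,\;U}\quad&\sum_lq(l)U(\emptyset,l)\label{obj}\\
\text{s.t.}\quad&\sum_aR(h,k,a)=R(h,k),\label{flow}\\
&U(h,l)\le\theta_{|h|+1}\sum_{k,a}R(h,k,a)G_{k,l}(a,b)+\sum_{a,l'}Q_{a,b}(l,l')U(hab,l'),\label{dual}
\end{align}
with constraints for all $|h|<n$ and all $k,l,b$. Here $U(h,l)=0$ for $|h|=n$, and
\[
R(\emptyset,k)=p(k),\qquad R(hab,k')=\sum_kR(h,k,a)P_{a,b}(k,k').
\]
For an optimal $R$, the strategy $\sigma(a|h,k)=R(h,k,a)/R(h,k)$, defined arbitrarily when $R(h,k)=0$, is optimal for player 1.
\end{lemma}
For $|\cA||\cB|\ge2$, this LP has $O((|\cK|+|\cL|)|\cA|^n|\cB|^n)$ variables and constraints. Player 2 obtains its LP by exchanging the roles and using the payoff $\bar G-G$.

\subsection{Cells and settling times}
\begin{definition}\label{cells}
A \emph{cell structure} for $P$ consists of the following.
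\begin{itemize}
\item A partition $\cK=\cK_0\cup\cK_1\cup\dots\cup\cK_r$ in which only $\cK_0$ may be empty. The sets $\cK_1,\dots,\cK_r$ are the \emph{cells}.
\item A permutation $\pi$ of $\{1,\dots,r\}$ such that, under every action pair, the state moves from the cell $\cK_c$ into the cell $\cK_{\pi(c)}$.
\item Transition matrices $\hat P_{a,b}$ on $\cK\times\cK$ under which each coordinate moves by $P_{a,b}$ and equal coordinates stay equal.
\end{itemize}
Its \emph{settling time} $\kappa_P\in[0,\infty]$ is the least number that bounds both
\begin{enumerate}
\item[(a)] the expected number of stages spent in $\cK_0$, from any initial state, and
\item[(b)] the expected number of stages at which the two coordinates differ under $\hat P$, from any two states in the same cell,
\end{enumerate}
for every randomized rule that selects the action pair from the history and the current states. Let $H_P$ be the natural logarithm of the number of nonempty sets in the partition.
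\end{definition}
Fix cell structures for $P$ and $Q$. Put $\kappa=\kappa_P+\kappa_Q$ and $H=H_P+H_Q\le\ln(|\cK||\cL|)$. Let $d$ be the least common multiple of the orders of the two permutations. We call $\kappa$ the settling time of the game. Every game has a cell structure, since the whole state set can be taken as one cell, but $\kappa$ may be infinite.

\begin{lemma}\label{examples}
\begin{enumerate}
\item[(i)] If the state never changes, singleton cells give $\kappa_P=0$.
\item[(ii)] Suppose that $\cK_0=\emptyset$ and $\sum_{k''}\min\{P_{a,b}(k,k''),P_{a,b}(k',k'')\}\ge\delta>0$ for all $a,b$ and all $k,k'$ in the same cell. Then $\hat P$ can be chosen so that $\kappa_P\le1/\delta$.
\item[(iii)] If the positions of the positive entries of $P_{a,b}$ do not depend on $(a,b)$, then $P$ has a cell structure with $\kappa_P<\infty$.
\end{enumerate}
\end{lemma}
For example, the jamming game of \cite{OL} satisfies (ii) with one cell per player and $\delta=0.3$ and $0.4$. It therefore has $\kappa<6$, $H=0$ and $d=1$.

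\subsection{A maximal inequality}
The next inequality is of Doob type; compare \cite{Har,MP}.
\begin{lemma}\label{maxineq}
Let $Z_0=1,Z_1,\dots,Z_m$ be a positive supermartingale taking finitely many values, and let $D=-\E\ln Z_m$. Then $D\ge0$ and $\E[1-\min_uZ_u]\le\sqrt{2D}$.
\end{lemma}

\section{Problem Statement}\label{problem}
We seek strategies, computed from an $n$-stage LP, whose loss is a fraction of $\Lambda_0\bar G$ that tends to zero as $n$ grows, uniformly in $N$ and $\lambda$. As in \cite{OL}, a player must be able to update its statistic without knowing the opponent's strategy.

A sharper analysis of the window-by-window method cannot achieve this. At the end of each window, that method spends information that is needed later. Consider the example of \cite{AM} with $\cK=\cA=\cB=\{1,2\}$, $|\cL|=1$, a fixed state, $p=(\frac12,\frac12)$ and $G_k(a,b)=\mathbf 1\{a=b=k\}$. Since $|\cL|=1$, the dual game that player 1 solves in \cite{OL} is the primal game plus a constant. So the following proposition applies to that algorithm.

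\begin{proposition}\label{fail}
In this game, let $\lambda=1$ and fix $n$. Suppose that in each complete window of $n$ stages, $\sigma$ plays an optimal strategy of the $n$-stage game at the current belief. Then $J^\sigma=O(N^{3/4})$, whereas $v_{N,1}\ge N/4$.
\end{proposition}
\begin{proof}
Let $y_t$ be the probability of $k=1$ given the actions before stage $t$, and put $f(y)=y(1-y)$. At belief $y$, playing action 1 with probability $1-y$ in both states earns $f(y)$ per stage. Hence $v_{N,1}\ge N/4$. Doing this for $n-1$ stages and then playing $a=k$ shows that the $n$-stage value is at least
\[
(n-1)f(y)+\min\{y,1-y\}\ge nf(y)+f(y)^2.
\]

Let $x_t$ be the law of $a_t$ given the past actions. Let player 2 choose $b_t=1$ if $y_tx_t(1)\le(1-y_t)x_t(2)$, and $b_t=2$ otherwise. The smaller of these two numbers is at most $f(y_t)$. So the conditional expected stage payoff is at most $f(y_t)$ plus the conditional mean of $|y_{t+1}-y_t|$. Since $y_t$ is a martingale, $\sum_t\E|y_{t+1}-y_t|\le\sqrt N/2$. Since $f$ is concave, a window that starts at belief $y$ yields at most $nf(y)$ plus its share of this variation.

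Comparing the two bounds gives $\sum\E f(y)^2\le\sqrt N/2$, where the sum is over the initial beliefs of the complete windows. By Cauchy--Schwarz, $\sum\E f(y)=O(N^{3/4})$. The total payoff is at most $n\sum\E f(y)+\sqrt N/2+n$.
\end{proof}

\section{Stretched strategies and their LP formulation}\label{strategy}
We describe the strategy of player 1. That of player 2 is symmetric.

\subsection{The compressed game}
Choose integers $n_0\ge0$, $m\ge1$ and $m_0\ge n_0+m$ such that $d$ divides $m$, and $N-m_0$ is infinite or a positive multiple of $m$. The first $m_0$ stages form the \emph{opening}. The remaining stages are cut into \emph{windows} of length $m$. The first stage of window $i$ has weight $w_i=\lambda^{m_0+(i-1)m}$. Group the windows into finitely many nonempty consecutive \emph{epochs} $E_1,\dots,E_s$, and put
\[
\rho=\sum_{u=1}^m\lambda^{u-1},\qquad W_j=\sum_{i\in E_j}w_i,\qquad \omega_j=\frac{\rho W_j}{\Lambda_{n_0}},\qquad \omega=\max_{j:\,|E_j|\ge2}\omega_j,
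\]
with $\omega=0$ if every epoch is a single window. Note that $\sum_j\omega_j<1$.

The \emph{compressed game} $\Gamma_\theta$ has $m_0+sm$ stages. It keeps the opening and replaces each epoch by one window carrying the weight of that epoch:
\begin{equation}\label{theta}
\theta_t=\lambda^{t-1}\quad(t\le m_0),\qquad \theta_{m_0+(j-1)m+u}=W_j\lambda^{u-1}\quad(1\le j\le s,\ 1\le u\le m).
\end{equation}
Let $(R,U)$ solve its LP, and let $\sigma(a|h,k)$ be as in Lemma~\ref{lp}.

The \emph{label} of player 1 is the index $c\ge0$ with $k_{m_0+1}\in\cK_c$. We split $R$ according to the label. For $|h|=m_0$ put $R^c(h,k)=\mathbf 1\{k\in\cK_c\}R(h,k)$, and continue by
\[
R^c(hab,k')=\sum_kR^c(h,k)\,\sigma(a|h,k)\,P_{a,b}(k,k').
\]
By induction, $\sum_cR^c(h,k)=R(h,k)$. Write $R^c(h)=\sum_kR^c(h,k)$ and $R(h)=\sum_kR(h,k)$.

\subsection{Open and masked windows}
During epoch $j$, player 1 holds a \emph{record} $h$ of length $m_0+(j-1)m$ with $R^c(h)>0$. Let $g$ denote the list of action pairs played so far in the current window. Define
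\[
x^c(g)=\frac{R^c(hg)}{R^c(h)},\qquad x(g)=\frac{R(hg)}{R(h)},\qquad Y(g)=\min_{g'}\frac{x(g')}{x^c(g')},\qquad z(g)=x(g)-x^c(g)Y(g).
\]
The minimum is over all prefixes $g'$ of $g$, including $\emptyset$ and $g$. If $x^c(g)=0$, set $Y(g)=0$. Then $Y(\emptyset)=1$, $Y$ is nonincreasing along every list, and $z\ge0$. None of these quantities depends on the last action of player 2, so we write $ga$ for $gab$ in their arguments. We have $\sum_ax(ga)=x(g)$ and $\sum_ax^c(ga)=x^c(g)$.

A window is played in one of two ways.

\emph{Open window.} Draw a fresh simulated state $\tilde k$ from $R^c(h,\cdot)/R^c(h)$. At each stage, draw $a$ from $\sigma(\cdot|hg,\tilde k)$ and play it. When the true state moves from $k$ to $k'$, draw the next simulated state $\tilde k'$ with probability $\hat P_{a,b}((k,\tilde k),(k',\tilde k'))/P_{a,b}(k,k')$. Thus $(k,\tilde k)$ moves by $\hat P$.

\emph{Masked window.} Draw a fresh uniform $\xi\in(0,1)$. Proceed as in an open window as long as the drawn action $a$ satisfies $Y(ga)\ge\xi$. The first time this fails, discard $a$ and \emph{abandon} the simulation. At that stage and at all later stages of the window, play $a'$ with probability proportional to $z(ga')$.

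The next lemma shows that a masked window reveals nothing about the label.

\begin{lemma}\label{mask}
Condition on everything before the window. The joint probability of a list $g$ and a path of player 2's states is the product of player 2's action and transition probabilities and the following factor.
\begin{enumerate}
\item[(i)] In an open window the factor is $x^c(g)$. If the current simulated state is also required to be $k$, it is $R^c(hg,k)/R^c(h)$.
\item[(ii)] In a masked window the factor is $x(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Whatever the true state is, the simulated state moves by $P_{a,b}$. So (i) is the recursion that defines $R^c$.

For (ii), $\xi$ is independent of the simulation and $Y$ is nonincreasing. Hence the factor for producing $g$ without abandoning is $x^c(g)Y(g)$. We show by induction that the factor for producing $g$ and having abandoned is $z(g)$. This holds for $g=\emptyset$, since $z(\emptyset)=0$. If it holds for $g$, then the factor for producing $g$ and choosing the next action by the rule based on $z$ is
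\[
z(g)+x^c(g)Y(g)-\sum_ax^c(ga)Y(ga)=x(g)-\sum_ax^c(ga)Y(ga)=\sum_az(ga).
\]
So this rule is almost surely used only where it is well defined, and it gives the factor $z(ga)$ to action $a$. Adding the two cases gives $x(g)$.
\end{proof}

\subsection{The algorithm}
\begin{algo}[Stretched strategy $\sigma^\star$ of player 1]\label{alg}
\leavevmode
\begin{enumerate}
\item Solve \eqref{obj}--\eqref{dual} with the weights \eqref{theta}.
\item In the opening, play $\sigma$ with the true state. Let the record $h$ be the list of action pairs of the opening, and store the label $c$.
\item For $j=1,\dots,s$:
\begin{enumerate}
\item Secretly and independently \emph{mark} one window $I_j\in E_j$, with $\Pr(I_j=i)=w_i/W_j$.
\item Play window $I_j$ as an open window and all other windows of $E_j$ as masked windows, all with the same $(h,c)$.
\item At the end of the epoch, append the action pairs of window $I_j$ to $h$.
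\end{enumerate}
\end{enumerate}
\end{algo}
By Lemma~\ref{mask}(i), the condition $R^c(h)>0$ is preserved almost surely. The LP is solved once. Besides its solution and a clock, the player keeps the label, the simulated state, $\xi$, the current mark, one bit recording abandonment, and $O(m_0+sm)$ action pairs. All of these are available without knowledge of the opponent's strategy. Let $\tau^\star$ be the corresponding strategy of player 2.

\section{Performance Analysis}\label{perf}
We first compare the stretched strategies with the compressed game, and then choose the parameters.

\begin{theorem}\label{stretch}
If $\kappa<\infty$, then for every choice of parameters in Section~\ref{strategy},
\[
J^{\sigma^\star}\ge v_\theta-\Big(\frac{2\kappa}m+\sqrt{8\omega H_P}\Big)\Lambda_{n_0}\bar G,\qquad
J^{\tau^\star}\le v_\theta+\Big(\frac{2\kappa}m+\sqrt{8\omega H_Q}\Big)\Lambda_{n_0}\bar G .
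\]
\end{theorem}
\begin{proof}
By symmetry it suffices to prove the first inequality. Fix a behavior strategy of player 2, and regard all marks as drawn before play. Call a stage \emph{open} if it lies in the opening or in a marked window. Let $h_t$ be the list of action pairs of the open stages before $t$. In the opening, put $\tilde k_t=k_t$.

For the analysis only, we attach a simulated state $\tilde l_t$ to player 2. It equals $l_t$ for $t\le m_0+1$. It stays fixed during masked windows. During marked windows it is updated with fresh randomness so that $(l_t,\tilde l_t)$ moves by $\hat Q$. This does not affect the play. Put $\tilde G_t=G_{\tilde k_t,\tilde l_t}(a_t,b_t)$ at open stages.

Let $X_i\in[0,\rho\bar G]$ be the true payoff of window $i$, computed with stage weights $1,\lambda,\dots,\lambda^{m-1}$. Let $\tilde X_j$ be the same sum for window $I_j$, with $\tilde G_t$ in place of the true payoff. Let $X_0$ be the discounted payoff of the opening. The total payoff is $X_0+\sum_{i\ge1}w_iX_i$.

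\emph{Step 1: conditional laws.} Let $\cF_t$ be generated by all marks, the states $(l_u,\tilde l_u)_{u\le t}$, and the actions before stage $t$. For $t>m_0$, consider the joint probability of an atom of $\cF_t$ and the label $c$. The opening contributes the factor $R^c(h_{m_0+1})$. By Lemma~\ref{mask}, the marked windows contribute ratios $R^c(hg)/R^c(h)$, and these factors telescope to $R^c(h_t)$. The factors from the masked windows, the marks and player 2 do not depend on $c$.

So the probability is $\phi R^c(h_t)$, where $\phi$ depends only on the atom. If $t$ is open and we also require $\tilde k_t=k$, it is $\phi R^c(h_t,k)$. In the opening, the joint probability of an atom and $\tilde k_t=k$ is likewise $\phi R(h_t,k)$. Given $\cF_t$, the action $b_t$ is independent of player 1's current variables. Therefore
\begin{align}
\Pr(c\mid\cF_t)&=R^c(h_t)/R(h_t)&&(t>m_0),\label{post}\\
\Pr(\tilde k_t=k,\ a_t=a\mid\cF_t,b_t)&=R(h_t,k,a)/R(h_t)&&(t\text{ open}).\label{law}
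\end{align}

\emph{Step 2: the simulated payoff is at least $v_\theta$.} Put $\Phi_t=U(h_t,\tilde l_t)/R(h_t)$. This does not change during masked windows, and it is zero after the last open stage. Backward induction in \eqref{dual} shows that $U(h,l)\le0$ whenever $R(h)=0$. At an open stage with $h_t=h$, $\tilde l_t=l$ and $b_t=b$, equation \eqref{law} gives
\begin{multline*}
\E[\theta_{|h|+1}\tilde G_t+\Phi_{t+1}\mid\cF_t,b_t]\\
=\frac1{R(h)}\Big(\theta_{|h|+1}\sum_{k,a}R(h,k,a)G_{k,l}(a,b)+\sum_{a:\,R(hab)>0}\ \sum_{l'}Q_{a,b}(l,l')U(hab,l')\Big)\ge\Phi_t,
\end{multline*}
where the inequality follows from \eqref{dual}. There are $m_0+sm$ open stages, and their positions are $\cF_1$-measurable. Summing over them gives
\begin{equation}\label{s2}
\E\Big[X_0+\sum_jW_j\tilde X_j\Big]\ge\E\Phi_1=v_\theta .
\end{equation}

\emph{Step 3: simulated and true states.} Let $C$ be the event that $k_{m_0+1}$ and $l_{m_0+1}$ both lie in cells. The union of the cells is never left. So $k_{m_0+1}\in\cK_0$ means that the first $m_0+1>m$ stages were all spent in $\cK_0$, and the same holds for player 2. Markov's inequality gives $1-\Pr(C)\le\kappa/m$.

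Since $d$ divides $m$, each cell is mapped into itself by any $m$ transitions. On $C$, the true state at the start of every window therefore lies in $\cK_c$. So does the support of $R^c(h,\cdot)$ for every record $h$. In the same way, $l_t$ and $\tilde l_t$ start every marked window in a common cell. By Definition~\ref{cells}(b), conditionally on the past and on $C$, a marked window has on average at most $\kappa$ stages with $(\tilde k_t,\tilde l_t)\ne(k_t,l_t)$. Hence
\[
\E[\tilde X_j-X_{I_j}]\le\kappa\bar G+\frac\kappa m\rho\bar G\le2\kappa\bar G .
\]
The number $mw_i$ is at most the total weight of the $m$ stages just before window $i$. These blocks of stages are disjoint and come after stage $n_0$. So $\sum_jW_j\le\Lambda_{n_0}/m$, and
\begin{equation}\label{s3}
\E\sum_jW_j(\tilde X_j-X_{I_j})\le\frac{2\kappa}m\Lambda_{n_0}\bar G .
\end{equation}

\emph{Step 4: the marked window represents its epoch.} Put $F_j=W_jX_{I_j}-\sum_{i\in E_j}w_iX_i$. Then $|F_j|\le\omega_j\Lambda_{n_0}\bar G$, and $F_j=0$ if $|E_j|=1$.

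Consider a modified play, up to the end of epoch $j$, in which window $I_j$ is also masked. All windows of the epoch then follow the same rule, and player 2 does not see the mark. So the true states and actions are independent of $I_j$. Since $\Pr(I_j=i)=w_i/W_j$, the variable $F_j$ has mean zero in the modified play.

Run the actual and the modified play with the same random draws. These include a threshold $\xi$ for window $I_j$, which the actual play does not use. Let $g_j$ be the list of action pairs of window $I_j$ in the actual play. The two plays agree throughout epoch $j$ unless $Y(g_j)<\xi$. Consequently
\begin{equation}\label{s4}
\E F_j\le2\omega_j\Lambda_{n_0}\bar G\ \E[1-Y(g_j)].
\end{equation}

\emph{Step 5: the entropy budget.} Let $Z_u=x(g)/x^c(g)$, where $g$ consists of the first $u$ pairs of $g_j$. Then $Z_0=1$ and $Y(g_j)=\min_uZ_u$. Also $Z_u>0$ almost surely, because $R\ge R^c$. By Step 1, given $\cF_t$ and $c$, the next action in the marked window is $a$ with probability $x^c(ga)/x^c(g)$. The conditional mean of $Z_{u+1}$ is therefore
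\[
\sum_{a:\,x^c(ga)>0}\frac{x(ga)}{x^c(g)}\le Z_u .
\]
Lemma~\ref{maxineq} gives $\E[1-Y(g_j)]\le\sqrt{2D_j}$, where $D_j=-\E\ln Z_m\ge0$.

Let $h^j=h_{m_0+1}g_1\cdots g_j$ and $\beta_j=R^c(h^j)/R(h^j)\le1$. In epoch $j$ we have $Z_m=\beta_{j-1}/\beta_j$. Hence
\[
\sum_jD_j=\E\ln\beta_s-\E\ln\beta_0\le-\E\ln\beta_0\le H_P .
\]
The last step holds because, by \eqref{post}, $-\E\ln\beta_0$ is a conditional entropy of the label. By \eqref{s4} and Cauchy--Schwarz,
\begin{equation}\label{s5}
\sum_j\E F_j\le2\Lambda_{n_0}\bar G\Big(\sum_{j:\,|E_j|\ge2}\omega_j^2\Big)^{1/2}(2H_P)^{1/2}\le\sqrt{8\omega H_P}\,\Lambda_{n_0}\bar G .
\end{equation}
Subtracting \eqref{s3} and \eqref{s5} from \eqref{s2} proves the theorem.
\end{proof}

If $\kappa<\infty$ and $\nu\ge3d$, define
\[
\varepsilon_\nu=\min\Big\{1,\ 20\Big(\frac{\kappa H}\nu\Big)^{1/3}+12\Big(\frac{dH}\nu\Big)^{1/2}+\frac{24\kappa}\nu\Big\}.
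\]
Otherwise put $\varepsilon_\nu=1$. Games with $N\le n$ are solved exactly by Lemma~\ref{lp}. For longer games we have our main result.

\begin{theorem}\label{main}
Let $1\le n<N$ and $0\le n_0\le n$. There are weights $\theta$ on at most $n$ stages, depending only on $(n,n_0,N,\lambda,\kappa,H,d)$, and strategies $\sigma^\star,\tau^\star$, each computed from its player's LP for $\Gamma_\theta$, such that
\[
\max\big\{v_{N,\lambda}-J^{\sigma^\star},\ J^{\tau^\star}-v_{N,\lambda},\ |v_{N,\lambda}-v_\theta|\big\}\le\varepsilon_{n-n_0}\,\Lambda_{n_0}\bar G .
\]
\end{theorem}
\begin{proof}
Put $\nu=n-n_0$. If $\varepsilon_\nu=1$, argue as in \cite{OL}. Take $\theta_t=\lambda^{t-1}$ for $t\le n$, play optimally in $\Gamma_\theta$, and continue arbitrarily. Then $v_\theta\le J^{\sigma^\star}\le v_{N,\lambda}\le J^{\tau^\star}\le v_\theta+\Lambda_n\bar G$, and $\Lambda_n\le\Lambda_{n_0}$.

Otherwise $\kappa<\infty$ and $\nu\ge3d$. Let
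\[
\mu=\min\big\{\nu/3,\ \max\{d,(\kappa^2\nu/H)^{1/3}\}\big\},
\]
with $\mu=\nu/3$ if $H=0$. Let $m$ be the largest multiple of $d$ not exceeding $\mu$, so that $\mu/2\le m\le\mu$. Put $s_0=\lfloor\nu/m\rfloor-2\ge1$. Then $\nu/m<s_0+3\le4s_0$. Choose $m_0\in[n_0+m,n_0+2m)$ so that $m$ divides $N-m_0$ if $N$ is finite.

Form the epochs greedily, closing an epoch as soon as $\omega_j\ge1/s_0$. Any remaining windows form the last epoch. Since $\sum_j\omega_j<1$, there are at most $s_0$ epochs. So the compressed game has at most $n_0+(s_0+2)m\le n$ stages. The window weights are nonincreasing. In an epoch with two or more windows, each window therefore contributes less than $1/s_0$ to $\omega_j$. This gives $\omega\le2/s_0\le8m/\nu$.

By Theorem~\ref{stretch}, the numbers $J^{\sigma^\star}$, $J^{\tau^\star}$, $v_{N,\lambda}$ and $v_\theta$ lie in one interval whose length, divided by $\Lambda_{n_0}\bar G$, is at most
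\[
\frac{4\kappa}m+\sqrt{16\omega H}\le\frac{8\kappa}\mu+12\sqrt{\frac{H\mu}\nu}.
\]
The first term on the right is at most $24\kappa/\nu+8(\kappa H/\nu)^{1/3}$. The second is at most $12(dH/\nu)^{1/2}+12(\kappa H/\nu)^{1/3}$.
\end{proof}

Taking $n_0=0$ and using $H\le\ln(|\cK||\cL|)$ gives the following.

\begin{corollary}\label{size}
Let $\kappa<\infty$ and $0<\varepsilon<1$. For all $N$ and $\lambda$, each player can lose at most $\varepsilon\Lambda_0\bar G$ by solving one LP with
\[
n=O\Big(\frac{\kappa H}{\varepsilon^3}+\frac{dH}{\varepsilon^2}+\frac\kappa\varepsilon+d\Big)
\]
stages. For fixed $\kappa,d,\varepsilon$, the size of this LP is quasi-polynomial in $|\cK||\cL||\cA||\cB|$. It is polynomial in $|\cK||\cL|$ if the action sets are also fixed.
\end{corollary}

Polynomial time should not be expected for unrestricted action sets. For a fixed state known to one player, where $\kappa=0$ and $d=1$, the limit value is the concavified value of the average game \cite{AM}. This is the optimum of the zero-sum signaling problem. Under the exponential time hypothesis, approximating that optimum within some additive constant takes time $S^{\tilde\Omega(\log S)}$ on inputs of size $S$ \cite[Theorem 1.2]{Rub}.

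Theorem~\ref{stretch} also yields the limit value, because all long games compress to nearly the same short game.

\begin{corollary}\label{limit}
If $\kappa<\infty$, then $v_{N,\lambda}/\Lambda_0$ converges to a limit $v_\infty$ as $\Lambda_0\to\infty$. For every positive multiple $m$ of $d$ and every $n\ge3m$,
\[
\Big|\frac{v_{n,1}}n-v_\infty\Big|\le\Big(\frac{2\kappa}m+4\sqrt{\frac{Hm}n}+\frac{2m}n\Big)\bar G .
\]
In particular, $v_{n,1}/n=v_\infty+O(n^{-1/3})$.
\end{corollary}
\begin{proof}
We have $|v_\theta-v_{\theta'}|\le\bar G\|\theta-\theta'\|_1$, and half this bound holds if $\theta$ and $\theta'$ have the same sum. Fix $m$ and $s$. Let $\theta^0$ be zero on the first $m$ stages and $1/(sm)$ on the next $sm$ stages.

Deleting fewer than $m$ final stages changes $v_{N,\lambda}/\Lambda_0$ by $o(1)$, so we may take $n_0=0$ and $m_0=m$. Each window has weight at most $m$. Hence we can form $s$ epochs with $\omega_j\to1/s$ as $\Lambda_0\to\infty$. Also $\lambda\ge1-1/\Lambda_0\to1$, so $\theta/\Lambda_0\to\theta^0$. By Theorem~\ref{stretch}, every accumulation point of $v_{N,\lambda}/\Lambda_0$ is within $(2\kappa/m+\sqrt{8H/s})\bar G$ of $v_{\theta^0}$. Since $m$ and $s$ can be arbitrarily large, the limit exists.

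For the rate, take $s=\lfloor n/m\rfloor-1\ge n/(2m)$. The uniform weights on $n$ stages are at $\ell_1$-distance $2(1-sm/n)\le4m/n$ from $\theta^0$ padded with zeros. This gives the inequality. The last claim follows by taking $m$ of order $n^{1/3}$.
\end{proof}

\section{Case study}\label{case}
For fixed states, the classical rate is $n^{-1/2}$. We now show that it cannot hold uniformly once hidden information is combined with controlled states, however the $n$ stages are weighted. The main example is a trading game in the style of \cite{DMS}, with a cost for changing prices. A similar tradeoff between accuracy and switching appears in online optimization \cite{CYLK}.

\begin{theorem}\label{lower}
Let $r,\kappa\ge1$ and $n\ge r\kappa$ be integers. There are two games with payoffs in $[0,4]$, settling time at most $\kappa$, $H\le r\ln2$ and $d=1$ that have the following property. For every $\theta\in[0,\infty)^n$ with sum one, at least one of them satisfies
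\[
v_\theta-v_\infty\ge\frac1{90}\Big(\frac{r\kappa}n\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
Let $M$ be the least multiple of 4 with $r\kappa M^3/4\ge n$. Then $M\le(4^{1/3}+4)(n/(r\kappa))^{1/3}$, so it suffices to obtain a gap of $1/(16M)$. Extend $\theta$ by zero to all integers, and put $V=\sum_{t\in\mathbb Z}|\theta_{t+\kappa}-\theta_t|$.

\emph{The storage game.} Player 2 has one state and one action. Player 1 chooses $a_t\in\{0,1\}$. Its state is the list of its last $\kappa$ actions, initially all ones, and the payoff is $1+a_{t-\kappa}-a_t$. With one cell, the settling time is at most $\kappa$. The undiscounted payoffs telescope, so $v_\infty=1$. In $\Gamma_\theta$, choosing $a_t=1$ exactly when $\theta_{t+\kappa}>\theta_t$ earns
\[
1+\sum_{t\in\mathbb Z}\max\{\theta_{t+\kappa}-\theta_t,0\}=1+V/2.
\]
This proves the claim if $V\ge1/(8M)$. Assume from now on that $V<1/(8M)$.

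\emph{The trading game.} Player 1 has a fixed, uniformly distributed state $k\in\{0,1\}^r$, which lists the values of $r$ assets. Put $\delta=1/(32M)$. Player 2 posts prices $b\in\{0,\delta,2\delta,\dots,1\}^r$. Its state $l$ is the list of its last $\kappa$ actions, with a fixed initial value. Player 1 picks an asset $i$ and a direction $e\in\{-1,1\}$. The payoff is
\[
G=1+e\,(k(i)-b(i))+2\cdot\mathbf 1\{l\ne(b,\dots,b)\}.
\]
A price change at stage $t$ is thus penalized at stages $t,\dots,t+\kappa-1$. Take singleton cells for player 1 and one cell for player 2. Then $H=r\ln2$, $d=1$, and the settling time is at most $\kappa$. Let $y_t\in[0,1]^r$ be the conditional mean of $k$ given the actions before stage $t$.

\emph{Upper bound on $v_\infty$.} Fix a strategy of player 1, so that player 2 can compute $y_t$. Player 2 sets $b(i)$ to a grid point nearest to $y_t(i)$ at stage 1, and resets it in the same way whenever $|y_t(i)-b(i)|>\delta$. Between two settings, the martingale $y_t(i)$ moves by at least $\delta/2$. Its total variance is at most $1/4$, so each price is reset at most $\delta^{-2}$ times in expectation. The expected total penalty is thus bounded independently of $N$.

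The trading term at stage $t$ has mean
\[
\E[e_t(y_{t+1}(i_t)-b_t(i_t))]\le\delta+\E\|y_{t+1}-y_t\|_2 .
\]
By Cauchy--Schwarz, the last terms sum to at most $\sqrt{rN}/2$ over $N$ stages. Hence $v_\infty\le1+\delta$.

\emph{Lower bound on $v_\theta$.} Cut the first $r\kappa M^3/4$ stages into phases of length $2M\kappa$, and assign $M^2/8$ phases to each asset. In a phase assigned to asset $i$, player 1 trades only that asset. Its posterior $y$ starts at $1/2$ and will always be a multiple of $1/M$. Call the phase \emph{active} if $0<y<1$ at its start.

At the first stage of an active phase, player 1 chooses $e$ with probabilities
\[
\Pr(e\mid k(i)=1)=\frac{y+e/M}{2y},\qquad \Pr(e\mid k(i)=0)=\frac{1-y-e/M}{2(1-y)}.
\]
The two directions are then equally likely, and the posterior becomes $y+e/M$. At every other stage, player 1 takes $e=1$ if $y_t(i)\ge b_{t-1}(i)$ and $e=-1$ otherwise, which reveals nothing. The posterior of an asset makes at most $M^2/8$ steps of size $1/M$, so its variance is at most $1/8$. By Chebyshev's inequality, each phase is active with probability at least $1/2$.

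Fix any strategy of player 2. Let $\eta_t$ be the conditional mean of $G-1$ at stage $t$, given the past actions and $b_t$. At the first stage of an active phase, $\eta_t=1/M$. At any other stage, either the penalty is paid and $\eta_t\ge1$, or $b_t=b_{t-1}$ and $\eta_t=|y_t(i)-b_t(i)|$. Thus $\eta_t\ge0$ always.

In an active phase, with conditional probability at least $1/2$, the new posterior is at distance at least $1/M$ from the price posted at the first stage. On this event there are two cases.
\begin{itemize}
\item The prices stay unchanged for the next $M\kappa$ stages. Then $\eta_t\ge1/M$ at each of them.
\item The prices change at one of these stages. Then $\eta_t\ge1$ at $\kappa$ consecutive stages of the phase.
\end{itemize}
In both cases, the sum of $\eta_t$ over the stages of the phase in any one residue class modulo $\kappa$ is at least one.

For each phase and each residue class, take the minimum of $\theta_t$ over the corresponding $2M$ stages. Let $\Theta$ be the sum of all these minima. We have shown that $v_\theta\ge1+\Theta/4$. Each minimum is at least the average of its $2M$ weights minus the sum of their consecutive absolute differences. So $\Theta\ge1/(2M)-V\ge3/(8M)$, and
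\[
v_\theta-v_\infty\ge\frac3{32M}-\frac1{32M}=\frac1{16M}.\qedhere
\]
\end{proof}

The two games do not depend on $\theta$, $N$ or $\lambda$. Letting $\Lambda_0\to\infty$ shows that the term $(\kappa H/n)^{1/3}$ in the value estimate of Theorem~\ref{main}, with $n_0=0$, is optimal in all three parameters up to a constant. The games do depend on $n$, and the bound concerns reweighted short games rather than arbitrary algorithms.

\section{Conclusion}
For stochastic Bayesian games with finite settling time, one LP of fixed size gives nearly optimal strategies for any horizon and any discount factor. Only the weights and the epochs have to be adapted. The guarantee contains the window-by-window bound as a special case, and it stays informative for patient players, where that method can lose almost the entire value. The LP is still exponential in $n$, and our constants are not optimized. We leave open whether a single fixed game with finite settling time can converge as slowly as $n^{-1/3}$.

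\section{Appendix}
\subsection{Proof of Lemma~\ref{lp}}
Given a behavior strategy of player 1 and a list $h$ of length $t-1$, multiply player 1's initial, transition and action probabilities along a state path $k_1,\dots,k_t$, ending with action $a$. Let $R(h,k,a)$ be the sum of these products over all paths with $k_t=k$. Then $R\ge0$ satisfies \eqref{flow}. Conversely, by induction on $|h|$, every such $R$ arises from the strategy $R(h,k,a)/R(h,k)$.

In the same way, the strategies of player 2 give exactly the arrays $S\ge0$ with
\[
\sum_bS(\emptyset,l,b)=q(l),\qquad \sum_{b'}S(hab,l',b')=\sum_lS(h,l,b)Q_{a,b}(l,l').
\]
The probability of a play is the product of the two players' factors. So the payoff is
\[
\sum_{h,k,l,a,b}\theta_{|h|+1}R(h,k,a)\,G_{k,l}(a,b)\,S(h,l,b).
\]
For fixed $R$, minimizing over $S$ is a feasible and bounded LP. Attach the multiplier $U(h,l)$ to the equation whose left side is $\sum_bS(h,l,b)$. The dual maximizes \eqref{obj} subject to \eqref{dual}. Maximizing also over $R$ proves the lemma.\qed

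\subsection{Proof of Lemma~\ref{examples}}
Part (i) is immediate. For (ii), couple each pair of rows maximally. Two states in a common cell remain in a common cell, and they meet at each step with probability at least $\delta$.

For (iii), all the matrices have the same transition graph. Let $\cK_0$ be its set of transient states, and let the cells be the cyclic subclasses of its closed communicating classes. Let the two coordinates move independently until they meet. There is a $T$ with two properties: every state has a path of length $T$ into a cell, and any two states of a cell have paths of length $T$ to a common state.

Let $\eta$ be the smallest positive transition probability. Under any rule for the actions, the chain leaves $\cK_0$ within the next $T$ steps with conditional probability at least $\eta^T$. Likewise, two coordinates in a common cell meet within $T$ steps with conditional probability at least $\eta^{2T}$. Hence $\kappa_P\le T\eta^{-2T}$.\qed

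\subsection{Proof of Lemma~\ref{maxineq}}
Put $Y_u=\min_{u'\le u}Z_{u'}$ and $\Psi_u=Z_u/Y_u+\ln Y_u$. We claim that
\[
\Psi_{u+1}-\Psi_u\le(Z_{u+1}-Z_u)/Y_u .
\]
If $Z_{u+1}\ge Y_u$, this is an equality. Otherwise it follows from $\Psi_{u+1}=1+\ln Z_{u+1}\le Z_{u+1}/Y_u+\ln Y_u$. Thus $\E\Psi_m\le\Psi_0=1$.

With $\alpha=-\E\ln Y_m\ge0$, this reads $\E[Z_m/Y_m]\le1+\alpha$. Jensen's inequality gives $\alpha-D=\E\ln(Z_m/Y_m)\le\ln(1+\alpha)$. Therefore
\[
D\ge\alpha-\ln(1+\alpha)\ge\tfrac12(1-e^{-\alpha})^2 .
\]
The last inequality holds because both sides vanish at zero and their derivatives satisfy $\alpha/(1+\alpha)\ge(1-e^{-\alpha})e^{-\alpha}$. Finally, $\E Y_m\ge e^{-\alpha}$ by Jensen's inequality, so $\E[1-Y_m]\le\sqrt{2D}$.\qed

\end{document}
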